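# Static Local Feedback Can Replace Centralized Safety Control in Regular, Fully Actuated Switched Impulsive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional safety methods often let each subsystem use a static feedback of its own state. Such a controller has no memory, no clock and no communication link. In this work, we show that for a broad class of nonlinear switched impulsive networks it can nevertheless achieve robust safety whenever a continuous centralized state feedback can, under the same input bounds. We assume fully actuated analytic subsystems of dimension at least three, box constraints on the inputs, strong connectivity through couplings of rank three, sufficiently distinct modes, uncontrolled impulses, and a bounded rate of switches and impulses. In fact, static local laws reproduce the centralized input along all trajectories from a compact set, up to an arbitrarily small integral error. An example shows that the result fails in dimension two and without the rate bound. The result concerns existence and gives no bound on the feedback gains.

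## I. Introduction

Power grids, robot teams and regions affected by an epidemic consist of many interacting parts and have to be kept away from dangerous states. Barrier functions certify this without computing trajectories [2], [3]. For large networks they can be assembled from local functions [4], and Bieker et al. [1] developed such a construction for switched impulsive systems.

However, the construction in [1] restricts the controller as well as the certificate: subsystem $i$ has to use a law $u_i=k_i(x_i)$. Its authors name time-dependent laws as an important extension. This raises the question of how much the restriction costs. If a centralized controller keeps the network safe, can static local laws do so too? One expects the answer to be no, since the safe action of one subsystem may depend on the state of a distant one.

In this work, we show that the answer is yes for the *regular* networks defined in Section II. These have fully actuated analytic subsystems of dimension at least three, are strongly connected through couplings of rank three, and have sufficiently distinct modes. The input box is arbitrary, so the drift may dominate the input, and the safe set need not be a product. In Section III, we prove that static local laws approximate every continuous centralized law (Theorem 12). For uncontrolled impulses and a bounded event rate, the two classes therefore solve the same robust safety problems (Theorem 13). In Section IV, we show that dimension two is not enough.

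It has long been known that controllers can communicate through the plant [7], [8]. The closest results concern strongly connected linear plants. Anderson and Moore [9] remove fixed modes by periodic gains, and periodic dynamic controllers recover nearly centralized performance [10], [11]. Memoryless time-varying gains are studied in [12]. All of these use a clock, controller memory, or both. For safety, [5] characterizes the invariance of product sets by local conditions, and [6] obtains local safety filters by a two-time-scale design. We know of no earlier result in which static local laws reproduce arbitrary centralized ones.

Our proof borrows several ideas. Making a plant observable from one station by feedback at the others goes back to Corfmat and Morse [13]. Our genericity argument follows Aeyels [14] and, in particular, Joly [15], although we may perturb only the feedback and not the coupling. We also use signal injection [16] and Adler's phase-locking equation [17]. The main additional step is to let three coordinates of a subsystem act in turn as clock, memory and actuator. The difficulty is that such a clock stops whenever its coordinate does.

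## II. Theoretical Basics

### A. Barrier Functions

We consider the systems of [1] with additive inputs and uncontrolled impulses.

**Definition 1.** A *switched impulsive system* $\Sigma$ is given by

$$
\dot x(t)=f_{\sigma(t)}(x(t))+u(t)\quad(t\notin\Omega),\qquad x(t)=g(x^-(t),t)\quad(t\in\Omega),
$$

where

- the state space $X\subseteq\mathbb R^n$ is open, and $f_1,\dots,f_N$ are locally Lipschitz;
- the input lies in a compact box $U\subset\mathbb R^n$ with nonempty interior;
- the maps $g(\cdot,t):X\to X$, $t\in\Omega\subset(0,\infty)$, are equicontinuous on compact sets;
- $\sigma$ ranges over a given set of switching signals, and every time interval of length one contains at most $\bar n$ *events*, i.e., switches and impulses.

The initial and safe sets satisfy $X_0\subseteq X_{\rm safe}\subseteq X$.

**Definition 2.** Let $k:X\to U$ be continuous. A *$\rho$-solution* for $k$ starts in $X_0$, is right-continuous and absolutely continuous between impulses, and satisfies, for some admissible $\sigma$,

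$$
|\dot x-f_\sigma(x)-k(x)|\le\rho\ \text{ a.e.},\qquad |x(t)-g(x^-(t),t)|\le\rho\ \text{ for } t\in\Omega .
$$

The law $k$ is *robustly safe* if, for some $\rho>0$, all $\rho$-solutions stay in one compact subset of the interior of $X_{\rm safe}$.

The following is a variant of the standard barrier argument [1]–[3].

**Theorem 3.** *Let $B\in C^1(X)$ and $\beta>0$. Assume that $R=\{B\le\beta\}$ is a compact subset of the interior of $X_{\rm safe}$, that $B\le0$ on $X_0$, and that*

$$
\min_{u\in U}\max_p\nabla B(x)\cdot(f_p(x)+u)<0\quad\text{if } 0\le B(x)\le\beta,
$$

$$
B(g(x,t))\le\max\{B(x),0\}\quad\text{for } x\in R,\ t\in\Omega .
$$

*Then a robustly safe continuous law exists.*

*Proof.* A partition of unity gives a continuous $k:X\to U$ and $\gamma>0$ with $\nabla B\cdot(f_p+k)\le-2\gamma$ on $\{0\le B\le\beta\}$ for all $p$. Let $L$ be a Lipschitz constant of $B$ near $R$, and let $\rho$ be small. Along a $\rho$-solution in $R$, the value $\max\{B,0\}$ decreases at rate at least $\gamma$ while it is positive, and each impulse raises it by at most $L\rho$. If $\bar nL\rho\le\gamma$, it never exceeds $\bar nL\rho$, which is less than $\beta$ for small $\rho$. ∎

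### B. Interconnected Control Systems

We write $x=(x_1,\dots,x_M)$ with $x_i\in\mathbb R^{n_i}$, and split $f_p$ and $U=\prod_iU_i$ accordingly. A law is *local* if $k(x)=(k_1(x_1),\dots,k_M(x_M))$.

Put $Z=X\times\{1,\dots,N\}$. For $z=(x,p)$, we henceforth write $f_i(z)$ for the drift of subsystem $i$ in mode $p$, and $f_i^e(z)$ for its $e$-th component. A set has *dimension at most $d$* if it is covered by countably many submanifolds of dimension at most $d$.

**Definition 4.** For $j\ne i$, there is an *arc* $j\to i$ at $z$ if $\partial(f_i^1,f_i^2,f_i^3)/\partial x_j$ has rank three at $z$. The system is *regular* if:

1. $n_i\ge3$ for all $i$, and the drift is real analytic in every mode.
2. At every $z\in Z$, the arcs form a strongly connected graph.
3. For any two distinct modes, the difference of the two drifts has three scalar components $d_1,d_2,d_3$ such that each set $\{d_r=0\}$ has dimension at most $n-1$, and each set $\{d_r=d_s=0\}$, $r\neq s$, has dimension at most $n-2$.

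**Remark 5.** Condition 2 holds for diffusive coupling of all coordinates on any strongly connected graph, however weak the coupling is. Condition 3 is void for one mode. It can also be dropped if the local laws may depend on the mode, since the modes can then be treated separately.

## III. Safety of the Interconnected System under Local Laws

Throughout this section, $\Sigma$ is regular. Fix a compact set $K_0\subset Z$. A *trajectory* is a solution on $[0,T]$ that starts in $K_0$, has no events, and has a measurable input in $U$. We take $T>0$ *admissible*, meaning that all such solutions exist on $[0,T]$ and stay in one compact set $K\subset Z$. Every sufficiently small $T$ is admissible.

All trajectories have a common Lipschitz constant. Only values on $K$ matter, so we may assume that $X$ is bounded, and formulas for laws are understood to be cut off away from $K$.

Intermediate laws may depend on the mode. For a Lipschitz law $k'$ and a continuous law $k$, put

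$$
\Delta(k',k)=\sup\int_0^T|k'(z(t))-k(z(t))|\,dt,
$$

where the supremum runs over the trajectories generated by $k'$. A class of laws *approximates* $k$ if it contains laws $k'$ with arbitrarily small $\Delta(k',k)$.

Uniform approximation on $K$ is a special case. Approximation is also transitive. Indeed, for fixed $k'$, Gronwall's inequality shows that the trajectories of $k''$ converge uniformly to those of $k'$ as $\Delta(k'',k')\to0$. Hence $\limsup\Delta(k'',k)\le\Delta(k',k)$.

We use the parametric transversality theorem [18] in the following form.

**(T)** Consider $s$ smooth equations on an open subset of the product of a $d$-dimensional manifold and a finite-dimensional parameter space. Call them *independent* if their derivative with respect to the parameter has rank $s$ at every solution. In that case, for almost every parameter, the solutions form a manifold of dimension $d-s$, which is empty if $s>d$.

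We make the subsystems local one at a time. First we perturb the other laws so that the network is observable from subsystem $i$. Then we show that subsystem $i$ can extract this information with a static law.

### A. Preparing the Other Subsystems

Fix $i$. Suppose that each $j\ne i$ uses a polynomial law $k_j$ that does not depend on the mode. Each such $j$ is declared either *local*, with $k_j=k_j(x_j)$, or *global*, with $k_j=k_j(x)$.

We call $e\in\{1,\dots,n_i\}$ a *channel*. We write $y^e$ for the coordinates of $x_i$, and put $w^e=f_i^e$ and $\partial_e=\partial/\partial y^e$. Thus $\dot y^e=w^e+u^e$. Let $D$ be the vector field with $x_i$ frozen:

$$
D_i=0,\qquad D_j=f_j+k_j\quad(j\ne i).
$$

Vector fields act on functions as Lie derivatives.

**Lemma 6.** *After an arbitrarily small polynomial perturbation of the laws $k_j$, $j\neq i$, which keeps local laws local, the following hold.*

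*(a) Each of $w^1,w^2,w^3$ is nonconstant on every nonconstant integral curve of $D$.*

*(b) There is a vector field $V=D+\sum_eV^e(x_i)\partial_e$, with polynomial $V^e$, such that $x=x'$ whenever $x_i$ and all $V^rw^e$, $r\ge0$, agree at $z$ and $z'$.*

*(c) For every channel $b$, the set*

$$
\mathcal N=\{(z,z'):z\ne z',\ x_i=x_i',\ D(z)=D(z')=0\}
$$

*is covered by countably many manifolds $\mathcal M$, each with a set $A$ of at most two channels different from $b$, such that*

$$
\dim\mathcal M\le n_i-2+|A|,\qquad w^e(z)\ne w^e(z')\ \text{ on }\mathcal M\text{ for }e\in A.
$$

*Proof.* Add to $k_j$ a polynomial $P_j$ of degree at most $4n+3$ in the variables on which $k_j$ may depend. Put $V_i=(1,0,\dots,0)+P_i(x_i)$, with the same degree bound. We take $P=(P_j)_j$ so small that $V_i$ does not vanish on $X$. Set $E_j=D_j$ for $j\ne i$, and $E_i=f_i$.

*Claim.* For almost every $P$, the following holds. Let $Y\in\{D,V\}$ and $c\le3$, and let $j\to l$ be an arc at $z$ with $Y_j(z)\ne0$. Then

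$$
J(z)=\big(Y^rE_l^c(z)\big)_{r=1}^{2n+1}
$$

is nonzero and differs from $J(z')$ whenever $x_j'\ne x_j$.

To prove the claim, choose an affine function $\ell$ of $x_j$ with $\ell(z)=0$ and $Y\ell(z)=1$. Let $\Pi$ be the $(2n+2)$-th power of an affine function of $x_j$ that equals $1$ at $z$ and $0$ at $z'$. For $1\le r\le 2n+1$, vary $P$ as follows.

- If $l\neq i$ is global, vary $P_l^c$ in the direction $\Pi\ell^r$.
- Otherwise, vary $P_j$ in the direction $\Pi\ell^{r-1}\zeta$, where $(\partial f_l^c/\partial x_j)(z)\,\zeta=1$.

This leaves $J(z')$ and the first $r-1$ entries of $J(z)$ unchanged. The $r$-th entry changes at rate $r!$ or $(r-1)!$, respectively. Hence the $2n+1$ equations $J(z)=J(z')$ are independent. So are the equations $J(z)=0$, by the same argument with $\Pi=1$. The claim follows from (T).

(a) Let $S$ be the set of subsystems that are constant on the curve. It contains $i$ but not all subsystems. By analyticity, the curve has a point where $D_j\ne0$ for all $j\notin S$. At this point some arc $j\to l$ enters $S$. If $l\ne i$, then $E_l$ vanishes on the curve, contrary to the claim. So $l=i$, and the claim gives (a).

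(b) Follow the integral curves of $V$ from $z$ and $z'$. The states $x_i$ agree along them, and so do the drifts $f_i$, by analyticity. No subsystem is constant on the first curve. Indeed, $i$ is not constant, and an arc into the set of constant subsystems would contradict the claim as in (a).

Let $S\ni i$ be the set of subsystems whose states agree identically on the two curves, and suppose that it is a proper subset. At a suitable time, $V_j\ne0$ on the first curve and $x_j\ne x_j'$ for all $j\notin S$. Take an arc $j\to l$ into $S$ at that point. The function $E_l$ agrees along the two curves, contrary to the claim.

(c) For $S\ni i$, the pairs $(z,z')$ with $\{j:x_j=x_j'\}=S$ form a manifold $Z_S$ of dimension $n+\sum_{j\notin S}n_j$. On $Z_S$, the equations

$$
E_j(z)=0\quad(j\ne i),\qquad E_j(z')=0\quad(j\notin S)
$$

are independent, and there are $\dim Z_S-n_i$ of them. On any submanifold of codimension $s$ that does not depend on $P$, they therefore generically leave dimension $n_i-s$.

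If $S$ is a proper subset, cover $Z_S$ by the open sets on which a given arc $j\to l$ at $z$ enters $S$. There are three cases.

- If $l\neq i$ is global, then $E_l(z')=0$ supplies at least three more independent equations. Take $A=\emptyset$.
- If $l\neq i$ is local, the points of $\mathcal N$ satisfy $f_l^c(z)=f_l^c(z')$ for $c\le3$. This defines a submanifold of codimension three, as one sees by varying $x_j$. Take $A=\emptyset$.
- If $l=i$, choose two channels in $\{1,2,3\}\setminus\{b\}$. Subdivide according to the set $A$ of those with $w^e(z)\ne w^e(z')$. The equalities for the others have codimension $2-|A|$.

If $S$ contains all subsystems, the two modes differ. Choose two of the three components in Definition 4 that are not channel $b$, and subdivide according to the set $A$ of those that do not vanish. On $\mathcal N$, these belong to subsystem $i$, because the other laws do not depend on the mode. The vanishing ones give codimension at least $2-|A|$. ∎

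### B. Using a Coordinate as a Clock

The laws of the other subsystems now remain fixed. An *information pattern* $\mathcal H$ assigns to each channel $e$ a finite list $H^e$ of analytic functions on $Z$ that includes $x_i$. The class $\mathcal K(\mathcal H)$ consists of the laws $k^e=\kappa^e(H^e)$, where $\kappa^e$ is Lipschitz and takes values in a compact subset of the interior of the input interval.

Fix a channel $b$ and a *clock* channel $c\in\{1,2,3\}\setminus\{b\}$. For a law $k$, put $v^e=w^e+k^e$ and

$$
\Gamma(k)=\{z\in K:D(z)=0,\ v^e(z)=0\text{ for all }e\ne b\}.
$$

A trajectory is *$\delta$-free* for $k$ if $|u^e-k^e(z)|\le\delta$ for all $e\ne b$. The input $u^b$ is arbitrary within its bounds.

We need one compactness fact.

**(C)** Let compact sets $F_\delta$ decrease to $F_0$ as $\delta\downarrow0$. If every $0$-free trajectory spends less than time $\varepsilon$ in $F_0$, then, for some $\delta>0$, every $\delta$-free trajectory spends less than time $\varepsilon$ in $F_\delta$.

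Otherwise, the Arzelà–Ascoli theorem gives a uniform limit of counterexamples. This limit is $0$-free, and by Fatou's lemma it spends at least time $\varepsilon$ in $F_0$.

The next lemma keeps the clock running away from $\Gamma(k)$, whatever channel $b$ does.

**Lemma 7.** *Let $k\in\mathcal K(\mathcal H)$, let $W\supseteq\Gamma(k)$ be open, and let $\varepsilon>0$. There are $\delta\in(0,\varepsilon)$ and $\bar k\in\mathcal K(\mathcal H)$, with $\bar\kappa^b=\kappa^b$ and $|\bar k-k|\le\varepsilon$, such that every $\delta$-free trajectory for $\bar k$ spends less than time $\varepsilon$ in $\{|\bar v^c|\le\delta\}\setminus W$.*

*Proof.* We make finitely many uniformly small changes, keeping $\Gamma\subseteq W$. Write $\operatorname{tri}(s)=\operatorname{dist}(s,2\mathbb Z)$.

*Step 1.* Replace the functions $\kappa^e$, $e\ne b$, by polynomials. Add $\sum_{h\in H^c}P_h(h)$ to $k^c$, where the $P_h$ are small univariate polynomials of degree at most $n+1$.

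For almost every choice, $v^c$ is nonconstant on every nonconstant integral curve of $D$. If $H^c$ is constant on the curve, this follows from Lemma 6(a). Otherwise the curve has a point with $Dh\ne0$ for some $h\in H^c$. At such points the equations $D^rv^c=0$, $1\le r\le n+1$, are independent, so (T) excludes them.

By analyticity, at every point with $D\ne0$ we now have $D^rv^c\ne0$ for some $r\ge1$.

*Step 2.* For small $\gamma>0$, the field $D$ does not vanish on the compact set

$$
K_1=\{z\in K\setminus W:|v^e|\le\gamma\text{ for all }e\ne b\}.
$$

Hence there is $r_0$ such that $Dv^c,\dots,D^{r_0}v^c$ have no common zero in $K_1$.

Choose $a\ne b,c$ and add $\gamma\operatorname{tri}(y^b/\mu)$ to $k^a$. Let $F\subseteq K_1$ be the set of points outside $W$ where the new velocities of all channels $e\ne b$ vanish. We show that, for small $\mu$, every $0$-free trajectory spends zero time in $F$.

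With $v^a$ denoting the old velocity, one of the two functions $G=y^b\pm(\mu/\gamma)v^a$ lies in $2\mu\mathbb Z$ at each point of $F$. If the time spent in $F$ is positive, one such $G$ is constant on a set $I$ of these times that has positive measure. A Lipschitz function has derivative zero almost everywhere on each level set. Thus, almost everywhere on $I$,

$$
\dot z=D_\mu(z),\qquad D_\mu=D-\frac{DG}{\partial_bG}\,\partial_b .
$$

Since $v^c=0$ on $I$, the same fact gives inductively $D_\mu^rv^c=0$ almost everywhere on $I$, for every $r$. But $D_\mu\to D$ with all derivatives near $K_1$ as $\mu\to0$. This contradicts the choice of $r_0$.

*Step 3.* For the current law and $A=\{e:e\ne b\}$, every $0$-free trajectory spends less than time $\varepsilon$ in

$$
\{v^e=0\text{ for all }e\in A\}\setminus W.
$$

We remove the elements $a\ne c$ from $A$ one at a time. By (C), the time bound persists for $\delta$-free trajectories and the conditions $|v^e|\le\delta$, for some small $\delta$. Add $\delta\operatorname{tri}(y^a/\mu')$ to $k^c$.

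At almost every time when the new clock velocity vanishes, the old velocities satisfy $|v^c|\le\delta$ and

$$
\frac{\delta}{\mu'}|v^a|=\Big|\frac{d}{dt}v^c\Big|\le C,
$$

with $C$ independent of $\mu'$. For small $\mu'$, this gives $|v^a|\le\delta$. So the time bound holds for the new law and $A\setminus\{a\}$.

When $A=\{c\}$, one more application of (C) completes the proof. ∎

**Definition 8.** Let $\mathcal H'$ arise from $\mathcal H$ by appending a function $\phi$ to $H^b$. We say that $b$ can *read* $\phi$ if the following holds for some clock $c$. For every $k\in\mathcal K(\mathcal H')$ and every small $\delta>0$, there are $k'\in\mathcal K(\mathcal H)$ and a function $\hat\phi$ such that

$$
|k'^e-k^e|\le\delta\quad(e\ne b),\qquad |k'^b-\kappa^b(H^b,\hat\phi)|\le\delta,
$$

and every trajectory of $k'$ satisfies

$$
\int_{\{t:\,|v^c|>\delta\}}|\hat\phi-\phi|\,dt\le\delta .
$$

Reading is required to work only while the clock runs. Near $\Gamma(k)$, a wrong input in channel $b$ could bring the whole network to rest. We prevent this by showing that $x_i$ alone determines the correct input there.

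**Lemma 9.** *If $b$ can read $\phi$, then $\mathcal K(\mathcal H)$ approximates every $k\in\mathcal K(\mathcal H')$.*

*Proof. Step 1: we may assume that $x_i$ is injective on $\Gamma(k)$.* Smooth $k$, and replace $k^e$ by $(1+\beta_e)k^e+\alpha_e$ for $e\ne b$. On a manifold $\mathcal M$ from Lemma 6(c), consider the equations

$$
v^e(z)=0\quad(e\ne b),\qquad v^e(z')=0\quad(e\in A).
$$

At a solution, $k^e(z)\ne k^e(z')$ for $e\in A$. So these $n_i-1+|A|>\dim\mathcal M$ equations are independent in $(\alpha,\beta)$. By (T), they have no solution for almost every small $(\alpha,\beta)$.

Fix the resulting $k$, and let $\varepsilon>0$. By injectivity, Tietze's theorem and smoothing, there are an open set $W\supseteq\Gamma(k)$ and an admissible Lipschitz input $k^0(x_i)$ for channel $b$ with $|k^b-k^0|<\varepsilon$ on $W$.

*Step 2: the projection of $\Gamma$ can be made rarely visited.* Take $\bar k$ and $\delta$ from Lemma 7. With rationally independent numbers $\omega_e$, put

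$$
\tilde k^e=\bar k^e+\frac\delta4\operatorname{tri}(\omega_ey^c/\mu)\qquad(e\ne b).
$$

The set $\Gamma(\tilde k)$ does not depend on $\tilde k^b$. Let $\Gamma_i$ be its projection to the $x_i$-space. We claim that, for small $\mu$, every $0$-free trajectory for $\tilde k$ spends less than time $2\varepsilon$ in $\{x_i\in\Gamma_i\}\setminus W$. By Lemma 7, only the times with $|\bar v^c|>\delta$ need attention.

For $\xi\in\mathbb R^{n_i}$, consider the compact set

$$
E(\xi)=\Big\{-\tfrac4\delta\big(\bar v^e(z)\big)_{e\ne b}:\ z\in K,\ x_i=\xi,\ D(z)=0\Big\}\subset\mathbb R^{n_i-1}.
$$

Off the diagonal, $E(\xi)\times E(\xi)$ lies in a Lipschitz image of $\mathcal N$. By Lemma 6(c), $\mathcal N$ has dimension at most $n_i<2(n_i-1)$. Hence $E(\xi)$ is a null set.

Given $\varepsilon'>0$, cover $E(\xi)$ by a finite union $O$ of open boxes with total volume less than $\varepsilon'$. By compactness of $K$, the set $O$ also contains $E(\xi')$ for $\xi'$ near $\xi$. Thus there are finitely many such sets and a length $\tau$, independent of $\mu$, such that one of the sets contains $E(x_i(t))$ throughout any time interval of length $\tau$.

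Cut $[0,T]$ into such intervals. For small $\tau$, we have $\delta/4\le|\dot y^c|\le C$ on each interval that meets $\{|\bar v^c|>\delta\}$. There, $x_i\in\Gamma_i$ implies

$$
\big(\operatorname{tri}(\omega_ey^c/\mu)\big)_{e\ne b}\in O.
$$

A linear flow on a torus with rationally independent frequencies is equidistributed, uniformly in its initial point. For small $\mu$, the last condition therefore holds during a fraction at most $C\varepsilon'/\delta$ of the interval. Choosing $\varepsilon'$ small proves the claim.

*Step 3: a local default near $\Gamma$.* By (C), the claim persists for a neighborhood of $\Gamma_i$. Let $\psi(x_i)\in[0,1]$ be a cutoff supported in that neighborhood and equal to one near $\Gamma_i$. Put

$$
\tilde\kappa^b=(1-\psi)\kappa^b+\psi k^0 .
$$

Then $\Delta(\tilde k,k)\le C\varepsilon$, where $C$ depends only on $U$ and $T$. Moreover, $\tilde\kappa^b$ ignores its argument $\phi$ on an open set $W'\supseteq\Gamma(\tilde k)$. By transitivity, it suffices to approximate this fixed law $\tilde k$.

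*Step 4.* Apply Lemma 7 to $\tilde k$, $W'$ and a new $\varepsilon$. Then apply Definition 8 to the resulting $\bar k$ and $\delta$, obtaining $k'\in\mathcal K(\mathcal H)$. Its trajectories are $\delta$-free for $\bar k$.

The error $|k'^b-\tilde k^b|$ is at most $\delta$ on $W'$, and at most $\delta+C|\hat\phi-\phi|$ where $|\bar v^c|>\delta$. The remaining times have measure less than $\varepsilon$. The other channels have error at most $2\varepsilon$. Hence $\Delta(k',\tilde k)\le C\varepsilon$, with $C$ independent of the new $\varepsilon$. ∎

### C. Storing Information in the State

The next two proofs share some conventions. Let $k$ and $\delta$ be as in Definition 8. Constants $C$ may depend on them, but not on the parameters $\varepsilon,\tau,\eta,\mu,\chi$ introduced below.

Cut $[0,T]$ into intervals of length $\tau$. An interval is *active* if $|v^c|>\delta$ at some time in it. For small $\tau$, the trajectory then stays in $K_\delta=\{z\in K:|v^c|\ge\delta/2\}$ throughout that interval. It suffices to prove, for arbitrarily small $\varepsilon$, that

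$$
\int_I|\hat\phi-\phi|\,dt\le C\varepsilon\tau\qquad\text{on every active interval } I. \tag{1}
$$

**Lemma 10.** *For $a\ne b$, channel $b$ can read $w^a$ and every entry of $H^a$.*

*Proof.* Choose $c\in\{1,2,3\}\setminus\{a,b\}$. In the first case, put $m=-k^a$, so that $\phi=v^a+m$. In the second case, put $m=\phi$. In both cases, $m$ is a function of $H^a$.

Fix $\gamma>0$ with $\gamma(1+\max_K|m|)\le\delta/2$, and define

$$
\theta=y^c/\mu,\qquad \varpi(\theta)=(1,\cos\theta,\sin\theta),\qquad \Phi=(v^a,\gamma,\gamma m)/v^c .
$$

On $K_\delta$, the vector $\Phi$ is bounded and its second entry is bounded away from zero. So $\phi=\Lambda(\Phi)$ there, for a bounded Lipschitz function $\Lambda$ on $\mathbb R^3$.

Let $\mathcal Q$ be a finite $\varepsilon^2$-net of the unit neighborhood of $\Phi(K_\delta)$ whose points have distinct first coordinates. For $q\in\mathcal Q$, put

$$
\ell_q=y^a-q_1y^c-\mu(q_2\sin\theta-q_3\cos\theta),\qquad d_q=\operatorname{dist}(\ell_q,\eta\mathbb Z).
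$$

We call $\{d_q<\mu^2\}$ the *rail* $q$. Define the following functions of $x_i$:

$$
s=-\varepsilon\max_q\,(1-d_q/\mu^2)_+,\qquad
\hat\phi=\Lambda\Big(\sum_q q\,\min\{1,(2-d_q/\mu^2)_+\}\Big).
$$

The new law is

$$
u^a=k^a+\gamma(\cos\theta+m\sin\theta)+s,\qquad u^b=\kappa^b(H^b,\hat\phi),
$$

with the other channels unchanged. The parameters are chosen small in the order $\varepsilon,\tau,\eta,\mu$. On an active interval $I$,

$$
\dot\ell_q=v^c\,(\Phi-q)\cdot\varpi(\theta)+s, \tag{2}
$$

and $\Phi$ and $v^c$ stay within $\varepsilon^2$ of their initial values $\Phi_0$ and $v_0^c$.

*The trajectory is on a rail most of the time.* Choose $q^*\in\mathcal Q$ within $\varepsilon^2$ of

$$
\Phi_0-\big((\varepsilon-C_0\varepsilon^2)/v_0^c,\,0,\,0\big).
$$

For a sufficiently large constant $C_0$ and small $\varepsilon$,

$$
\varepsilon-2C_0\varepsilon^2\le v^c(\Phi-q^*)\cdot\varpi<\varepsilon\quad\text{on }I.
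$$

Since $s=-\varepsilon$ whenever $d_{q^*}=0$, the function $\ell_{q^*}$ cannot cross $\eta\mathbb Z$ upwards. Integrating (2) gives

$$
\int_I(\varepsilon+s)\,dt\le2C_0\varepsilon^2\tau+\eta .
$$

The integrand is nonnegative and equals $\varepsilon$ off the rails. For $\eta\le\varepsilon^2\tau$, the time off the rails is thus at most $C\varepsilon\tau$.

*Different rails are rarely confused.* Cut $I$ into *cycles* in which $\theta$ changes by $2\pi$, and discard a remainder of length $O(\mu)$. A cycle is *ambiguous* if it meets $\{d_q<2\mu^2\}$ and $\{d_{q'}<2\mu^2\}$ for some $q\ne q'$. Throughout such a cycle,

$$
\operatorname{dist}\big((q_1-q_1')y^c,\eta\mathbb Z\big)\le C\mu .
$$

Since $q_1\ne q_1'$ and $|\dot y^c|\ge\delta/2$, the total duration of the ambiguous cycles tends to zero uniformly as $\mu\to0$.

*The rail is usually a correct one.* Suppose that an unambiguous cycle meets a rail $q$ with $|q-\Phi_0|\ge C_1\varepsilon$. For any $\xi\in\mathbb R^3$, every period contains an arc of length $1/2$ on which $|\xi\cdot\varpi|\ge|\xi|/2$. Take $\xi=\Phi_0-q$. For a large constant $C_1$, equation (2) gives $|\dot\ell_q|\ge\varepsilon$ on this arc.

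During the arc, $\ell_q$ changes by $O(\mu)$, which is much less than $\eta$. So the time spent on the rail during the arc is at most $2\mu^2/\varepsilon=o(\mu)$. A fixed fraction of the cycle is therefore spent off all rails. By the first estimate, such cycles have total duration at most $C\varepsilon\tau$.

At all remaining times on a rail, $\hat\phi=\Lambda(q)$ with $|q-\Phi|\le C\varepsilon$. This proves (1). ∎

**Lemma 11.** *Suppose that all channels have the same list $H$, which contains all $w^e$ and a function $h$.*

*(a) Channel $b$ can read $\partial_bh$.*

*(b) If $H$ also contains all $\partial_eh$, then channel $b$ can read $Dh$.*

*Proof.* Choose a clock $c$ and a channel $a\ne b,c$. We first turn $y^a$ into an integrator. Let $\lambda$ be a Lipschitz function of $H$ that equals $v^a/v^c$ on $K_\delta$. Let $\operatorname{st}$ be the continuous staircase that equals $r$ on $[r,r+1-\varepsilon]$ for $r\in\mathbb Z$ and is affine in between. Put

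$$
Q=\varepsilon\operatorname{st}\big(\lambda/\varepsilon+\operatorname{tri}(y^c/\tau)\big),
$$

so that $|Q-\lambda|\le2\varepsilon$.

For $\tau$ much smaller than $\varepsilon$, an active interval splits into at most $C$ pieces on which the argument of $\operatorname{st}$ is monotone, with speed between $\delta/(4\tau)$ and $C/\tau$. After discarding time $C\varepsilon\tau$, we are left with at most $C$ intervals $I'$ on which $Q$ is constant. Define

$$
u^a=k^a+(Q-\lambda)v^c+\eta\,\Xi,\qquad \xi=(y^a-Qy^c)/\eta .
$$

Then $\dot\xi=\Xi$ on each $I'$. The function $\Xi$ below is bounded independently of $\eta$. We choose $\eta$ last, so that $|u^a-k^a|\le C\varepsilon$. Channels other than $a$ and $b$ are unchanged.

Let $L=1+\max_K|\phi|$, $\chi=1/(\varepsilon^2\tau)$ and $\hat\phi=L\sin\vartheta$, with $\vartheta$ defined as follows.

In case (b), take $\vartheta=\xi+\chi h$, $u^b=\kappa^b(H,\hat\phi)$, and

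$$
\Xi=-\chi\Big(\hat\phi+(w^b+u^b)\partial_bh+\sum_{e\ne b}v^e\partial_eh\Big).
$$

Since $\dot h=Dh+\sum_e(w^e+u^e)\partial_eh$, we obtain on $I'$

$$
\dot\vartheta=\chi\big(\phi_0-L\sin\vartheta+O(\varepsilon)\big), \tag{3}
$$

where $\phi_0$ is the initial value of $\phi$ on $I'$.

In case (a), put $\theta=y^c/\mu$ and take

$$
\vartheta=\xi+\frac{2\chi}{\delta}h\cos\theta,\qquad
u^b=\kappa^b(H,\hat\phi)+\delta\cos\theta,\qquad
\Xi=-\chi\hat\phi+\frac{2\chi}{\delta\mu}v^ch\sin\theta .
$$

Here $\dot h=G+\delta\phi\cos\theta+O(\varepsilon)$, where $G$ is a fixed Lipschitz function of $(z,\hat\phi)$. Therefore

$$
\dot\vartheta=\chi\Big(\frac2\delta\dot h\cos\theta-\hat\phi\Big)
=\chi\big(\phi-\hat\phi+O(\varepsilon)\big)+\chi\Big(\frac2\delta G\cos\theta+\phi\cos2\theta\Big).
$$

In particular, $|\dot\vartheta|\le C\chi$. So $G/v^c$ and $\phi/v^c$ are Lipschitz in time with constant $C\chi$. Integration by parts shows that the last term has a primitive of size $O(\mu\chi^2)$. Choose $\mu\le\varepsilon/\chi^2$. Subtracting this primitive changes $\vartheta$ by $O(\varepsilon)$ and again gives (3).

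In both cases, all inputs are Lipschitz functions of $H$. It remains to analyze (3). For small $\varepsilon$, the phase cannot cross a maximum of the sine upwards or a minimum downwards. Hence it changes by at most $2\pi$ on $I'$. With $q=\phi_0-L\sin\vartheta$,

$$
\frac d{dt}\big(\phi_0\vartheta+L\cos\vartheta\big)=\chi q\big(q+O(\varepsilon)\big)\ge\chi\big(\tfrac12q^2-C\varepsilon^2\big).
$$

Thus $\int_{I'}q^2\,dt\le C/\chi+C\varepsilon^2\tau\le C\varepsilon^2\tau$. The Cauchy–Schwarz inequality gives (1). ∎

### D. Main Results

**Theorem 12.** *Let $\Sigma$ be regular, let $K_0\subset Z$ be compact, and let $T$ be admissible. For every continuous $k:X\to U$ and every $\varepsilon>0$, there are smooth maps $k_i':\mathbb R^{n_i}\to U_i$ such that the local law $k'(x)=(k_1'(x_1),\dots,k_M'(x_M))$ satisfies*

$$
\int_0^T|k'(x(t))-k(x(t))|\,dt<\varepsilon
$$

*along each of its trajectories from $K_0$.*

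*Proof.* By transitivity, it suffices to treat one subsystem at a time. Suppose that the current law does not depend on the mode and is local for $j<i$. Approximate it uniformly by polynomials with the same dependencies and with values in the interior of $U$ on $K$. Then apply Lemma 6.

Start with the pattern in which every list is $x_i$. By Lemma 10, some channel can read each $w^e$, and a function known to one channel can be passed to all others. If $h$ is known to all channels, Lemmas 11 and 10 supply all $\partial_eh$, and then $Dh$. The function $Vh$ is a polynomial in these and $x_i$.

Hence finitely many readings give every channel any prescribed finite collection of the functions $V^rw^e$. By Lemma 9 and transitivity, laws depending only on $x_i$ approximate every law with this information pattern.

By Lemma 6(b), $k_i(x)$ is constant on the common level sets of $x_i$ and all $V^rw^e$. By the Stone–Weierstrass theorem, it is a uniform limit on $K$ of polynomials in these functions. Thus subsystem $i$ can be made local, and the subsystems $j<i$ remain local.

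After $M$ steps, we smooth the resulting laws. ∎

**Theorem 13.** *A regular system $\Sigma$ has a robustly safe continuous law $k:X\to U$ if and only if it has a robustly safe smooth local law. In particular, such a local law exists whenever there is a global barrier function as in Theorem 3.*

*Proof.* Only one direction needs a proof. Suppose that all $\rho$-solutions for $k$ stay in a compact set $R$ in the interior of $X_{\rm safe}$. Choose $r>0$ so that the closed $2r$-neighborhood $R'$ of $R$ also lies in that interior. Fix an admissible $T$ for $K_0=R'\times\{1,\dots,N\}$, and take $k'$ from Theorem 12 with accuracy $\varepsilon$.

By Gronwall's inequality, there is $\rho'\in(0,\varepsilon]$ such that every $\rho'$-solution for $k'$ satisfies $\int|k'-k|\,dt\le2\varepsilon$ on each event-free interval of length at most $T$ that starts in $R'$. A unit interval splits into at most $\bar n+1+1/T$ such intervals. So, while the solution remains in $R'$,

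$$
\dot x=f_\sigma(x)+k(x)+d(t),
$$

where the integral of $|d|$ over every unit interval is at most $C\varepsilon$, and $C$ is independent of $\varepsilon$.

Let $\dot\zeta=-\zeta+d$, with $\zeta$ set to zero initially and at each impulse. Then $|\zeta|\le C'\varepsilon$. The function $\tilde x=x-\zeta$ satisfies

$$
\dot{\tilde x}=f_\sigma(x)+k(x)+\zeta
$$

between impulses, and $\tilde x=x$ at impulse times. By uniform continuity of the drift and of $k$, and by equicontinuity of $g$, it is a $\rho$-solution for $k$ if $\varepsilon$ is small.

Hence $\tilde x\in R$. For small $\varepsilon$, the state $x$ thus stays within distance $r$ of $R$, including after each impulse. It can therefore never leave $R'$. ∎

**Remark 14.** The local laws use neither the mode nor the event times. However, their design uses the model of the whole network. They vary on very fine spatial scales, and the margin $\rho'$ may be much smaller than $\rho$.

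## IV. Analytical Example

The three-patch epidemic model of [1] is regular once bounded additive inputs are attached to its compartments. Each patch has the three states $(S_i,I_i,R_i)$, and the coupling matrices $\operatorname{diag}(a_{ij},b_{ij},c_{ij})$ are invertible. The two modes differ by a nonzero multiple of $S_jI_j$ in each patch, which gives Condition 3.

We now show that the dimension bound and the rate bound are both needed. For $d\ge2$, consider the system without impulses

$$
\dot x_1=-x_1+\tfrac1{200}x_2+\sigma+u_1,\qquad
\dot x_2=-x_2+\tfrac1{200}x_1+u_2,
$$

with $x_i\in\mathbb R^d$ and $U_i=[-1,1]^d$. The mode $\sigma$ ranges over a finite subset of $[-\frac14,\frac14]^d$ whose points differ pairwise in every coordinate and whose convex hull contains $[-\frac1{10},\frac1{10}]^d$.

Write $y=x_1^1$, $q=x_1^2$ and $s=x_2^1$. There are two initial states, with $q=20$, $s=\pm20$ and all other coordinates zero. The unsafe set is

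$$
\{7\le|s|\le13,\ ys\ge0\}.
$$

The cube $[-20,20]^{2d}$ is invariant, even with disturbances of size $1/4$. Without disturbances, each coordinate stays within $3/2$ of $e^{-t}$ times its initial value.

**A centralized law exists.** Let $u_1^1$ be $-s$ clipped to $[-1,1]$, set all other inputs to zero, and take $\rho=1/4$. Suppose $s(0)=20$. Then $|s-20e^{-t}|\le1/2$, and $\dot y\le-y-2/5$ while $s\ge1$. If $6\le|s|\le14$, then $5.5\le20e^{-t}\le14.5$, so $s>0$ and $y<-1/10$. The other initial state is treated in the same way. Thus the law is robustly safe.

For $d\ge3$, the system is regular. Theorem 13 therefore gives a robustly safe local law for every bound on the switching rate.

**For $d=2$, no continuous local law is safe.** Keep $\sigma$ constant, and label solutions from the two initial states by $\pm$. While $q\ge10$, we have $-\dot q\ge8.5$ and $\pm s^\pm\ge7$. At $q=10$, we also have $|s^\pm|\le13$.

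Regard $y^\pm$ as functions of $20-q$. Wherever their graphs meet, both solutions use the same input $u_1$. At such a point,

$$
\dot y^+-\dot y^-\ge\tfrac{14}{200},\qquad
|\dot q^+-\dot q^-|\le\tfrac3{200},\qquad
|\dot y^\pm|\le3 .
$$

Since $14\cdot8.5>3\cdot3$, the slope of $y^+$ strictly exceeds that of $y^-$. The graphs start at the same point, so $y^+\ge y^-$ at $q=10$. Safety would require $y^+<0<y^-$. Thus Theorem 13 fails in dimension two, even with invertible couplings.

**Without a rate bound, no locally Lipschitz local law is robustly safe.** This holds for every $d\ge2$. By the relaxation theorem [19], solutions with a measurable $\sigma$ in the convex hull of the modes are uniform limits of switched solutions on bounded time intervals. Robust safety would therefore extend to them.

Choose $\sigma(t)=-x_2(t)/200$. Then $x_1(t)$ is the same for both initial states. At $t=\ln2$, we have $\pm s^\pm\in[8.5,11.5]$, so one of the two solutions is unsafe. If the coupling from subsystem 2 to subsystem 1 is removed, the same contradiction arises with constant $\sigma$.## V. Conclusion

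In this paper, we showed that static local feedback solves the same robust safety problems as continuous centralized state feedback on regular, fully actuated networks with uncontrolled impulses and a bounded event rate. For these networks, the controller class of [1] needs no extension by clocks or memory to match centralized feedback, because the state of the plant supplies both. Three coordinates per subsystem suffice for this, and two do not.

We do not claim that the resulting closed loop has a compositional barrier function. Underactuated subsystems and couplings of lower rank remain open, as does the least feedback gain needed for a prescribed safety margin.
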